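# Facility Location with One Look at Each Facility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric uncapacitated facility location when the $m$ facilities are examined one at a time and there is no room to keep them all. Each facility reveals its cost and its distances to the $n$ clients. The local search of Charikar and Guha reads its input in this way. At the price of a constant factor on the facility cost, it brings the factor on the service cost arbitrarily close to 1, but it returns to every facility many times.

We ask how low this service factor can be if each facility is seen once, and we show that the threshold is 2. A deterministic one-pass algorithm achieves service factor $2+\epsilon$ and facility factor $O(\epsilon^{-5})$ with $\tilde O(n)$ words of memory. A service factor below 2, with any constant facility factor, requires $\Omega(nm/\log m)$ bits for $m$ between $2n$ and an exponential in $n$.

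The threshold rises to 3 if the facilities are divided among sites that each send one short message. It falls to 1 if all facility costs are equal, or if a second pass is allowed. Two passes also give approximation ratio 2 with $O(n)$ words and 1.829 with $O(n^2)$ words.

## 1 Introduction

In this paper we ask how well facility location can be solved by an algorithm that sees each facility only once.

Charikar and Guha [5] combined greedy local improvement with cost scaling. For any $\delta>0$ their local search costs, up to a factor $1+\epsilon$, at most $1+\delta$ times the facility cost plus $1+2/\delta$ times the service cost of any fractional solution. This gives approximation ratio $1+\sqrt2+\epsilon$. A step of the search needs only the current solution and the cost and distances of one facility. Each facility is visited $O(\log n+1/\epsilon)$ times on average, and the analysis depends on being able to return to it.

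With unrestricted access to the input, the problem is now settled. Guha and Khuller [10] proved a hardness of $1.463\ldots$, and Li [15] obtained ratio 1.488. Byrka *et al.* [3] observed that a $k$-median result of OpenAI [19] closes the gap up to $\epsilon$. Hajiaghayi, Mahdian and Mirrokni [11] removed the $\epsilon$ and gave fast algorithms. These compute a fractional solution by a refinement of Young's method [21], which sweeps over the facilities repeatedly.

In online and streaming facility location it is the clients that arrive [18, 6]. Angelopoulos and Borodin [1] treat the facilities as input items, but let the algorithm choose their order. Arrival of the objects to be bought has been studied for set cover [7, 4] and maximum coverage [2, 16, 8]. The usual reduction from these problems has only the distances 1 and 3. On such instances one pass already gives service factor $1+\epsilon$, so those lower bounds do not answer our question. We know of no earlier study of general metric instances with one look at each facility in arbitrary order.

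### 1.1 Our Results

An algorithm is a $(p,q)$ approximation if its total cost is at most $p$ times the facility cost plus $q$ times the service cost of every fractional solution. We determine the infimum of the *service factors* $q$ attainable with a constant *facility factor* $p$, when memory or message length is polynomial in $n$, $\log m$ and the length of the input numbers.

| Access to the facilities | Arbitrary costs | Equal costs |
|---|---|---|
| Isolated sites | 3 | 3 |
| One pass | 2 | 1 |
| Two passes | 1 | 1 |

All our algorithms are deterministic and run in polynomial time. The lower bounds allow randomization and unlimited computation.

The main result is the entry 2 (Section 3). Above 2, memory nearly linear in $n$ is enough. Below 2, the memory must be within a logarithmic factor of the number of entries in the distance matrix. The reason is that a facility which looks worthwhile can lose most of its clients to much closer facilities that arrive later. The clients left behind can follow one that has left, at about twice their former distance, and in general nothing better is possible.

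With two passes we obtain a $(\delta,1+2/\delta)$ approximation for every $\delta\ge1$, in $O(n)$ words and $O(nm)$ time (Section 2). Two looks therefore improve on the local search guarantee of [5] and give ratio 2. With $O(n^2)$ words the ratio becomes $2\sqrt2-1<1.829$.

For isolated sites, the guarantee $(1,3)$ of Jain and Vazirani [14] and of Mettu and Plaxton [17] is attainable, and no constant facility factor lowers the 3 (Section 4). A related argument shows that 3 is the best gap for a dual solution that never increases when a facility is added.

With equal costs, one pass gives service factor $1+\epsilon$ (Section 5). For the $k$-median problem this yields a one-pass $1+\epsilon$ approximation with $O(k/\epsilon^{10})$ centers.

We do not determine the best ordinary approximation ratio in one pass. We show that it lies between 2 and $3-c$ for a very small constant $c>0$, which separates the three models. We have not optimized the dependence of the facility factors on $\epsilon$.

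### 1.2 Problem Definition

There are $m$ facilities $i$ and $n$ clients $j$ of unit demand in a metric space with distance $d$. Points may coincide. We write $c_{ij}=d(i,j)$, and facility $i$ costs $f_i>0$. A solution opens a set of facilities and assigns each client to one of them. It pays for the open facilities and for the assignment distances. Costs and distances $c_{ij}$ are integers below $2^L$.

A fractional solution $SOL$ satisfies $\sum_i x_{ij}=1$ and $0\le x_{ij}\le y_i$. Its costs are $F_{SOL}=\sum_i f_iy_i$ and $C_{SOL}=\sum_{ij}c_{ij}x_{ij}$. A $(p,q)$ approximation has cost at most $pF_{SOL}+qC_{SOL}$ for every $SOL$, with probability at least $2/3$ if it is randomized.

A *look* at facility $i$ reveals its name, $f_i$ and $(c_{ij})_j$. There is no other access to the metric. A *pass* looks at every facility once, in an order chosen by an adversary, and the output is computed from the final contents of the memory. With *isolated sites*, an adversary divides the facilities among sites. Each site sees only its own facilities and sends one message to a coordinator, who produces the output.

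A word holds one name or number. We write $x^+=\max(x,0)$, and $\tilde O$ hides factors polynomial in $1/\epsilon$, $L$ and $\log n$.

Our algorithms output an assignment. Our lower bounds hold even if only the open facilities must be output, and even if the comparison is only with integral solutions.

The tradeoff in [5] bounds the two costs separately. Such bounds follow from ours by scaling. Running a $(p,q)$ approximation with facility costs multiplied by $\epsilon C_{SOL}/(pF_{SOL})$ gives service cost at most $(q+\epsilon)C_{SOL}$ and facility cost at most $p(1+q/\epsilon)F_{SOL}$.

## 2 Greedy Improvement in Two Passes

In this section the first pass computes a penalty for each client. The second pass applies greedy improvement as if the penalties were the service costs of an initial solution.

The penalties come from the radii of Mettu and Plaxton [17]. Penalties from these radii, with a repair step that does not increase the cost, are used in [11] for solving the linear program. Accepting items by a fixed threshold is standard in streaming [2].

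We compare with fractional solutions through the following standard lemma.

**Lemma 2.1** *Suppose that $\sum_{j\in T}a_j\le pf_i+q\sum_{j\in T}c_{ij}$ for every facility $i$ and every set $T$ of clients. Then $\sum_ja_j\le pF_{SOL}+qC_{SOL}$.*

**Proof:** We have
$$\sum_ja_j-qC_{SOL}=\sum_{ij}x_{ij}(a_j-qc_{ij})\le\sum_iy_i\sum_j(a_j-qc_{ij})^+\le pF_{SOL}.\qquad\square$$

Fix a scale $\delta\ge1$. The *reach* $R_i>0$ of facility $i$ and the *penalty* $\pi_j$ of client $j$ are defined by
$$\sum_j(R_i-2c_{ij})^+=\delta f_i,\qquad \pi_j=\min_i\,(c_{ij}+R_i).$$
The minimizing facility, with ties broken by name, is the *favorite* of $j$. One look determines $R_i$, in $O(n)$ time by repeated median finding. Hence one pass finds all penalties and favorites.

**Lemma 2.2** *For every $i$ and $T$, $\ \sum_{j\in T}\pi_j\le\delta f_i+3\sum_{j\in T}c_{ij}$.*

**Proof:** Sum the inequality $\pi_j\le(R_i-2c_{ij})+3c_{ij}$ over $T$. □

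We start with no open facility and with $v_j=\pi_j$. To *scan* facility $i$ with threshold $\tau$, we test whether $\sum_j(v_j-c_{ij})^+\ge\tau f_i$. If so, we open $i$, and every client with $c_{ij}<v_j$ is assigned to $i$ and gets $v_j=c_{ij}$.

Let $F$ be the cost of the facilities opened so far. A scan with threshold $\tau$ does not increase $\tau F+\sum_jv_j$. Since the $v_j$ only decrease, at all times after the scan we have
$$\sum_j(v_j-c_{ij})^+\le\tau f_i.\tag{1}$$

**Lemma 2.3** *Once every favorite has been scanned with threshold $\delta$, every client $j$ can be assigned to an open facility within distance $v_j$.*

**Proof:** We use induction in increasing order of $v_j$. A client assigned by a scan is at distance $v_j$ from its facility. Any other client $j$ has $v_j=c_{ij}+R_i$, where $i$ is its favorite, and the scan of $i$ failed.

At that scan some client $j'$ had $c_{ij'}+v_{j'}<R_i$. Otherwise every client $j'$ would have had $v_{j'}-c_{ij'}\ge R_i-2c_{ij'}$, and the scan would have succeeded. The inequality still holds, so $v_{j'}<v_j$. We assign $j$ to the facility of $j'$, at distance at most $c_{ij}+c_{ij'}+v_{j'}<v_j$. □

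To produce this assignment, each client stores its current facility, or else the client $j'$ found when its favorite was scanned. An open facility that loses all its clients is discarded. Thus $O(n)$ words suffice.

**Theorem 2.1** *For every $\delta\ge1$ there is a two-pass $(\delta,1+2/\delta)$ approximation using $O(n)$ words and $O(nm)$ arithmetic operations. For $\delta=2$ it has ratio 2.*

**Proof:** The first pass computes the penalties at scale $\delta$. The second scans every facility with threshold $\delta$. At the end $\delta F+\sum_jv_j\le\sum_j\pi_j$, so
$$F+\sum_jv_j\le\frac1\delta\sum_j\pi_j+\Big(1-\frac1\delta\Big)\sum_jv_j.\tag{2}$$
By Lemma 2.3 the left side bounds the cost. Lemma 2.1, applied to Lemma 2.2 and to (1), gives
$$\sum_j\pi_j\le\delta F_{SOL}+3C_{SOL},\qquad\sum_jv_j\le\delta F_{SOL}+C_{SOL}.$$
Substituting these into (2) proves the theorem. □

**Theorem 2.2** *For every $\delta\ge1$ there is a two-pass $(\delta-1+1/\delta,\ 1+2/\delta)$ approximation using $O(n^2)$ words. For $\delta=1+\sqrt2$ it has ratio $2\sqrt2-1$.*

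**Proof:** The first pass computes the penalties at scale 1 and keeps the current favorites with all their distances. The second scans every facility with threshold $\delta$. Inequality (2) and the bound on $\sum_jv_j$ still hold, and now $\sum_j\pi_j\le F_{SOL}+3C_{SOL}$. Finally we scan the stored favorites with threshold 1. This does not increase $F+\sum_jv_j$, and Lemma 2.3 then applies. □

**Remark:** If all $c_{ij}$ are 1 or 3, the first pass is unnecessary. We start from $v_j=3$ and also open the cheapest facility. The calculation in Theorem 2.1 again gives service factor $1+2/\delta$.

## 3 Facility Location in One Pass

In a single pass we do not know the distance at which a client will finally be served. We therefore run a threshold rule at every distance scale, and decide only at the end which of the accepted facilities to open.

Fix $0<\epsilon\le1/4$ and $0<\theta\le1$. A *level* is an integer power of $1+\epsilon$. Facility $i$ is *tight* at level $\ell$ if
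$$\theta\ell\cdot|\{j:c_{ij}\le\ell\}|\ge f_i.$$
Let $r_i$ be the smallest such level. One look determines it.

At each level, every client is initially unmarked. Each client also has a value $u_j$, initially infinite. On looking at facility $i$ we do the following.

1. For each level $\ell$, let $X$ be the set of clients that are unmarked at $\ell$ and have $c_{ij}\le\ell$. If $\theta\ell|X|\ge f_i$, form a *group* with facility $i$, level $\ell$ and *payers* $X$. The group marks, at level $\ell$, every unmarked client within $(1+3\epsilon)\ell$ of $i$. Store the edges from $i$ to these clients.
2. Choose a client $j'$ that is marked at level $r_i$ and has $c_{ij'}\le r_i$. Every client $j$ with $c_{ij}+4r_i<u_j$ sets $u_j=c_{ij}+4r_i$. It stores the edges $ij$ and $ij'$ in place of its previous pair.

The client $j'$ exists. If no client within $r_i$ of $i$ was marked at level $r_i$ before the look, then Step 1 formed a group at that level. The margin $3\epsilon\ell$ in Step 1 will be needed only in Section 5.

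No group can form at a level below $1/(\theta n)$, and we never use levels above $2^{L+1}/\theta$. So only $\Lambda=O(\epsilon^{-1}(L+\log(n/\theta)))$ levels are maintained, in $O(n\Lambda)$ words.

At the end of the pass, $u_j=\min_i(c_{ij}+4r_i)$. A group at level $\ell$ is *live* if every payer $j$ has $u_j\ge\epsilon\ell$. We open the set $S_0$ of facilities of live groups. Let $D_j$ be the distance from $j$ to $S_0$ in the graph of stored edges. We assign $j$ to the facility attaining it, at a true distance of at most $D_j$.

### 3.1 Analysis

**Lemma 3.1** *Every client has $D_j\le u_j$. A client marked at level $\ell$ has $D_j\le(2+4\epsilon)\ell$, and it has $D_j\le(1+3\epsilon)\ell$ if the group that marked it is live.*

**Proof:** The last claim is immediate. Suppose a client is marked at level $\ell$ by a group that is not live. Then the stored edges join it, by a path of length at most $(2+3\epsilon)\ell$, to a payer $j''$ with $u_{j''}<\epsilon\ell$. So the second claim holds at level $\ell$ whenever the first holds for all clients of value less than $\epsilon\ell$.

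We prove the first claim by induction in increasing order of $u_j$. Write $u_j=c_{ij}+4r_i$, and let $j'$ be the client stored by $j$ in Step 2. It is marked at level $r_i$, and $\epsilon r_i<u_j$. By induction $D_{j'}\le(2+4\epsilon)r_i\le3r_i$. Hence $D_j\le c_{ij}+r_i+D_{j'}\le u_j$. □

**Lemma 3.2** *The cost of $S_0$ is at most $\frac{5\theta}{4\epsilon^2}\sum_ju_j$.*

**Proof:** A live group at level $\ell$ is paid for by charging $\theta\ell$ to each payer. Client $j$ is charged at most once per level, and only at levels $\ell\le u_j/\epsilon$. These levels sum to at most $(1+\epsilon)u_j/\epsilon^2$. □

Now fix a facility $o$ and a set $T$ of clients, and put $C_T=\sum_{j\in T}c_{oj}$. For $j\in T$, let $\ell_j$ be the smallest level that is at least $\max(c_{oj},\epsilon r_o)$. Call $j$ *missed* if it is unmarked at level $\ell_j$ at the end of the pass.

**Lemma 3.3** *We have*
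$$\sum_{j\in T}u_j\le6C_T+\frac{5f_o}\theta,\qquad\sum_{j\in T}\ell_j\le(1+3\epsilon)C_T+\frac{2\epsilon f_o}\theta,\qquad\sum_{j\text{ missed}}(u_j-c_{oj})\le\frac{5f_o}{\theta\epsilon^2}.$$

**Proof:** Facility $o$ is not tight at $\ell=r_o/(1+\epsilon)$. So fewer than $f_o/(\theta\ell)$ clients have $c_{oj}\le\ell$, and the others have $\ell<c_{oj}$. Therefore
$$|T|\,r_o\le(1+\epsilon)(C_T+f_o/\theta).$$
The first two bounds follow, because $u_j\le c_{oj}+4r_o$ and $\ell_j\le(1+\epsilon)(c_{oj}+\epsilon r_o)$.

The missed clients with $\ell_j=\ell$ all belonged to the set $X$ when $o$ was examined at level $\ell$. If there are any, no group was formed then, so there are fewer than $f_o/(\theta\ell)$ of them. Summing over the levels $\ell\ge\epsilon r_o$, at most $(1+\epsilon)f_o/(\theta\epsilon^2r_o)$ clients are missed. Each has $u_j-c_{oj}\le4r_o$, which gives the third bound. □

**Theorem 3.1** *For $0<\epsilon\le1/4$ there is a deterministic one-pass $(6\epsilon^{-5},\ 2+21\epsilon)$ approximation using $O(n\epsilon^{-1}(L+\log(n/\epsilon)))$ words.*

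**Proof:** Take $\theta=\epsilon^3$. By Lemma 3.2 the cost is at most $\sum_ja_j$, where $a_j=D_j+\frac54\epsilon u_j$.

Fix $o$ and $T$. By Lemma 3.1, a client that is not missed has $D_j\le(2+4\epsilon)\ell_j$. A missed client has $D_j\le u_j\le\ell_j+(u_j-c_{oj})$. Lemma 3.3 gives
$$\begin{aligned}\sum_{j\in T}a_j&\le(2+4\epsilon)\Big((1+3\epsilon)C_T+\frac{2f_o}{\epsilon^2}\Big)+\frac{5f_o}{\epsilon^5}+\frac{5\epsilon}4\Big(6C_T+\frac{5f_o}{\epsilon^3}\Big)\\&\le\frac{6f_o}{\epsilon^5}+(2+21\epsilon)C_T.\end{aligned}$$
The theorem follows from Lemma 2.1. □

### 3.2 Lower bound for one pass

We hide one useful facility among many, and reveal which clients matter only after it has gone by. Hiding a good item until later input identifies it is also the method of [8]. The information argument is the usual one for the index problem.

Let $0<\eta<1/2$, and let $M,N,Q$ be positive integers with $N\ge2$ and
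$$K=\lceil\eta^{-2}\ln(MN)\rceil\le\eta N.$$
Put $B=\lfloor\eta N/K\rfloor$. For each $a\in[M]$ we fix $B$ disjoint *blocks* $T_{a1},\dots,T_{aB}\subseteq[N]$ of size $K$, with union $U_a$, such that
$$|T_{ab}\cap U_{a'}|\le2\eta K\quad\text{whenever }a'\ne a.$$
To see that such blocks exist, choose them uniformly at random, independently for different $a$. By Hoeffding's inequality for sampling without replacement, each of the fewer than $M^2N$ conditions fails with probability at most $e^{-2\eta^2K}\le(MN)^{-2}$.

Give each block an independent uniform *label* $x_{ab}\in[Q]$. The *family* consists of $MQ$ sets. The set named $(a,x)$ is the union of the blocks $T_{ab}$ with label $x$.

The *target* $T=T_{ab}$ is a uniformly random block, chosen independently of the labels. The set named $(a,x_{ab})$ contains $T$, and we call it the *key*. Every other set of the family has at most $2\eta K$ elements of $T$.

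**Lemma 3.4** *Let $\omega,\omega'$ be random variables such that $(\omega,\omega',T)$ is independent of the labels and $\omega$ is independent of $T$. Let $\sigma$ be an $s$-bit function of $\omega$ and the labels. Let $\mathcal L$ be a list of names determined by $V=(\sigma,\omega,\omega',T)$. Then*
$$\Pr[\text{the key is in }\mathcal L]\le\frac{\mathbf E|\mathcal L|}Q+\sqrt{\frac s{MB}}.$$

**Proof:** The labels are independent given $\omega$, so $\sum_{a,b}I(x_{ab};\sigma\mid\omega)\le s$. Let $x$ be the label of the target. Since $T$ is uniform and independent of the pair consisting of $\omega$ and the labels, $I(x;\sigma\mid\omega,T)\le s/(MB)$.

Given $(\omega,T)$, the variable $\omega'$ is independent of the labels. Also $x$ is independent of $(\omega,\omega',T)$. Hence $I(x;V)\le s/(MB)$.

By Pinsker's inequality, $(x,V)$ is within total variation distance $\sqrt{s/(MB)}$ of $(x',V)$, where $x'$ is a fresh uniform label. The name $(a,x')$ lies in $\mathcal L$ with probability at most $\mathbf E|\mathcal L|/Q$. □

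**Theorem 3.2** *For all constants $p$ and $q<2$ there is $c>0$ such that the following holds for $2n\le m\le2^{cn}$. Every one-pass $(p,q)$ approximation for instances with $n$ clients and at most $m$ facilities uses $\Omega(nm/\log m)$ bits of memory.*

**Proof:** Choose a rational $\eta<1/2$ with $3p\eta+q<2$. Let $Q=\lceil3/\eta\rceil$, $N=n$ and $M=\lfloor m/(2Q)\rfloor$. Then $K=O(\log m)$, and $K\le\eta N$ if $c$ is small enough.

The clients are $[N]$. The stream has two parts.

1. For each set of the family there is a facility of cost $2\eta K$. It is at distance 1 from the clients in the set and 3 from the others.
2. For each client $j\notin T$ there is a facility of cost $1/n$. It is at distance 0 from $j$ and 2 from the others.

For any facility and any two distinct clients, the two distances differ by at most 2 and sum to at least 2. Thus $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ always holds, and shortest paths extend these distances to a metric. After scaling, all numbers are integers of $O(\log n)$ bits.

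Opening the key and the whole second part gives $F_{SOL}\le2\eta K+1\le3\eta K$ and $C_{SOL}=K$. A successful run therefore costs less than $2K$.

A client of $T$ pays at least 2 unless it is served at distance 1 from the first part. A first-part facility other than the key can serve at most $2\eta K$ clients of $T$ in this way, so it saves no more than it costs. Every solution without the key thus costs at least $2K$. It follows that a successful run opens the key, and opens fewer than $1/\eta$ facilities of the first part.

Let $\omega$ be the random bits of the algorithm, and let $\sigma$ be its memory after the first part. Let $\mathcal L$ list the first-part facilities in the output if there are at most $1/\eta$ of them, and let it be empty otherwise. The second part depends only on $T$, so Lemma 3.4 gives
$$\frac23\le\frac1{\eta Q}+\sqrt{\frac s{MB}}.$$
Hence $s\ge MB/9=\Omega(nm/\log m)$. □

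## 4 Facilities Examined in Isolation

The algorithm of Section 3 uses the marks left by earlier facilities. In this section we show that without information about the other facilities, the threshold is 3.

**Theorem 4.1** *There is a $(1,3)$ approximation in which each isolated site sends at most $n$ of its facilities, that is, $O(n^2)$ words. The same guarantee is attainable in one pass with $O(n^2)$ words.*

**Proof:** Use the penalties of Section 2 at scale 1. Each site sends, for every client, that client's favorite among the site's own facilities. The true favorites are among those sent, and the coordinator scans them with threshold 1. By Lemmas 2.1–2.3, the cost is at most
$$F+\sum_jv_j\le\sum_j\pi_j\le F_{SOL}+3C_{SOL}.$$
In one pass, we keep the current favorites and scan them at the end. □

**Corollary 4.1** *For an absolute constant $c>0$, one pass and $\tilde O(n^2)$ words give approximation ratio $3-c$.*

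**Proof:** Run the algorithm of Theorem 4.1 alongside that of Theorem 3.1 with $\epsilon=1/42$. The latter is a $(p,5/2)$ approximation for a constant $p$. Each algorithm computes an upper bound on its cost that obeys its guarantee, and we output the solution with the smaller bound. Averaging the guarantees with weights $1-1/p$ and $1/p$ bounds the cost by $2F_{SOL}+(3-\frac1{2p})C_{SOL}$. □

### 4.1 Lower bound for isolated sites

The instances below have a small set of clients that are close to many facilities, and many clients that each depend on one facility. This is the shape of the gap example in [5, Section 4.1]. A site cannot tell the two kinds of client apart.

**Theorem 4.2** *For all constants $p$ and $q<3$ there is $c>0$ such that the following holds for $n\le m\le2^{cn}$. Consider instances with equal facility costs, at most $n$ clients, at most $n$ isolated sites, and at most $m$ facilities per site. Every $(p,q)$ approximation for these instances needs messages of $\Omega(nm/\log m)$ bits, even with shared randomness.*

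**Proof:** Put $\gamma=(3-q)/4$, and choose a rational $\eta<1/2$ with $(4p+3q)\eta\le2\gamma$. In the construction of Section 3.2 take
$$Q=\lceil3/(\eta\gamma)\rceil,\qquad M=\lfloor m/Q\rfloor,\qquad N=\lfloor\eta n/2\rfloor.$$
There are $t=\lceil N/(\eta K)\rceil$ sites and $N-K+tK\le n$ clients. Partition the clients uniformly at random into a *core* of size $N-K$ and $t$ *petals* of size $K$.

For each site $h$, draw independent labels and a target. Then draw a uniformly random bijection from $[N]$ to the union of the core and petal $h$, subject to sending the target to the petal. For each set of its family, the site holds a facility of cost $4\eta K$. This facility is at distance 1 from the image of the set and 3 from all other clients.

The core has at most $\eta tK$ clients. Opening the $t$ keys therefore gives $F_{SOL}=4\eta tK$ and $C_{SOL}\le(1+3\eta)tK$. So a successful run costs at most $(3-2\gamma)tK$.

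A facility that is not a key is at distance 1 from at most $2\eta K$ petal clients. It saves them at most its own cost. A solution containing $w$ keys thus costs at least $3tK-2wK$. Consequently a successful run opens at least $\gamma t$ keys, and at most $t/\eta$ facilities in all.

Let $\mathcal L_h$ list the output facilities of site $h$ if the output has at most $t/\eta$ facilities, and let it be empty otherwise. Given its target, the map of site $h$ is a uniformly random injection of $[N]$ into the clients. The map is therefore independent of the target.

We apply Lemma 3.4 to site $h$. Here $\sigma$ is its message, $\omega$ consists of its map and all random bits of the algorithm, and $\omega'$ consists of the inputs of the other sites. Summing over $h$ gives
$$\frac23\gamma t\le\frac t{\eta Q}+t\sqrt{\frac s{MB}}.$$
Hence $s\ge\gamma^2MB/9=\Omega(nm/\log m)$. □

### 4.2 Gap examples for monotone dual solutions

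A dual solution is a vector $\alpha\ge0$ with $\sum_j(\alpha_j-c_{ij})^+\le f_i$ for all $i$. Charikar and Guha [5] showed that the dual of Jain and Vazirani varies continuously with a common facility price, and that its value can be nearly a factor 3 below the optimum.

Call a rule for choosing a dual solution *monotone* if adding a facility never increases any $\alpha_j$. We show that the factor 3 is unavoidable for every such rule. For monotonicity in the set of clients, the same constant is known to be optimal [20, 12].

**Theorem 4.3** *Some monotone rule always has $\sum_j\alpha_j\ge OPT/3$. For $\rho<3$, no monotone rule always has $\sum_j\alpha_j\ge OPT/\rho$.*

**Proof:** The rule $\alpha_j=\pi_j/3$, at scale 1, is monotone. It is feasible by Lemma 2.2, and $OPT\le\sum_j\pi_j$ by the proof of Theorem 4.1.

For the second claim take $n=k^2$ clients. For each set $Z$ of $k$ clients, let facility $i_Z$ have cost 2, distance 1 from $Z$ and distance 3 from the other clients. Let $\alpha^Z$ be the dual chosen when $i_Z$ is the only facility. Feasibility gives $\sum_{j\in Z}\alpha^Z_j\le k+2$. Averaging over all pairs $j\in Z$, we find a set $Y$ of $k-1$ clients with
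$$\sum_{j\notin Y}\alpha_j^{Y\cup\{j\}}\le(n-k+1)(1+2/k).$$

Consider the instance with the facilities $i_{Y\cup\{j\}}$ for $j\notin Y$. By monotonicity its dual has $\alpha_j\le\alpha_j^{Y\cup\{j\}}$ outside $Y$. By feasibility the values on $Y$ sum to at most $k+1$. On the other hand, each client outside $Y$ costs at least 3, whether or not its facility is opened. So $OPT\ge3(n-k+1)$, and the gap tends to 3 as $k$ grows. □

## 5 Equal Costs and the $k$-Median Problem

The instance in Theorem 3.2 relies on very cheap facilities that arrive late. We now show that unequal costs are essential. Assume that every facility costs $f$.

Run the algorithm of Section 3 with $\theta=\epsilon^6$, and set $v_j=D_j$. Then go once through the stored groups. If a group with facility $i$ has $\sum_j(v_j-c_{ij})^+\ge f/\epsilon$, summed over the clients it marked, open $i$. Those of these clients with $c_{ij}<v_j$ are assigned to $i$ and get $v_j=c_{ij}$.

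The added facilities cost at most $\epsilon\sum_jD_j\le\epsilon\sum_ju_j$. At the end every group satisfies
$$\sum_{j\text{ marked by the group}}(v_j-c_{ij})^+\le f/\epsilon.\tag{3}$$

We will show that few of the groups that are not live can matter. To count them we use the farthest-point ordering of Gonzalez [9].

**Lemma 5.1** *Let $P$ be a finite set of points. For each level $\ell$, let $W_\ell\subseteq P$ have pairwise distances greater than $\epsilon\ell$. Suppose every $w\in W_\ell$ has a partner $w'\in P$ with $\epsilon\ell<d(w,w')\le4\ell$. Then $\sum_\ell|W_\ell|=O(|P|/\epsilon^2)$.*

**Proof:** Order $P$ so that each point is farthest from the set of its predecessors. Let $\rho(z)$ be this distance, taken to be infinite for the first point. Put $P_t=\{z:\rho(z)>t\}$. The points of $P_t$ are more than $t$ apart, and every point of $P$ is within $t$ of $P_t$.

Fix $\ell$ and let $Y_\ell=P_{\epsilon\ell/2}\setminus P_{10\ell}$. Move each $w\in W_\ell$ and its partner to nearest points $\bar w,\bar w'$ of $P_{\epsilon\ell/2}$. The map $w\mapsto\bar w$ is injective. Moreover $\bar w\ne\bar w'$ and $d(\bar w,\bar w')\le5\ell$.

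If $\bar w\in Y_\ell$, charge $w$ to $\bar w$. Otherwise $\bar w\in P_{10\ell}$. In that case $\bar w'\in Y_\ell$, and $\bar w$ is the only point of $P_{10\ell}$ within $5\ell$ of $\bar w'$, so we charge $w$ to $\bar w'$. Each point is charged at most twice, and hence $|W_\ell|\le2|Y_\ell|$.

A point $z$ lies in $Y_\ell$ only if $\rho(z)/10\le\ell<2\rho(z)/\epsilon$. There are at most $1+\log_{1+\epsilon}(20/\epsilon)=O(\epsilon^{-2})$ such levels. □

Fix an integral solution with open set $O$ and costs $F_O$ and $C_O$. For each client $j$, define $\ell_j$ and the term *missed* as in Section 3.1, relative to its facility $o(j)\in O$. Call $j$ *bad* if it is not missed and $D_j>(1+16\epsilon)\ell_j$. Let $E$ be the set of groups that marked some bad client $j$ at level $\ell_j$.

**Lemma 5.2** $|E|=O(\epsilon^{-2})(|S_0|+|O|)$.

**Proof:** Consider a group of $E$ at level $\ell$, with a bad client $j$ for which $\ell_j=\ell$. Put $o=o(j)$. By Lemma 3.1 the group is not live. It therefore has a payer $j''$ with $u_{j''}<\epsilon\ell$, and some $w\in S_0$ has $d(w,j'')<\epsilon\ell$. We associate $w$ with the group, and check the conditions of Lemma 5.1 for $P=S_0\cup O$ with partner $o$.

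The path from $w$ through $j''$, the facility of the group and $j$ gives $d(w,o)\le(3+4\epsilon)\ell\le4\ell$.

Suppose that $d(w,o)\le\epsilon\ell$. Then $d(o,j'')\le2\epsilon\ell$. Write $u_{j''}=c_{ij''}+4r_i<\epsilon\ell$. Every client within $r_i$ of $i$ is within $3\epsilon\ell$ of $o$, and $r_i<3\epsilon\ell$. Since $o$ and $i$ have the same cost, $o$ is tight at every level that is at least $3\epsilon\ell$. Hence $r_o\le4\epsilon\ell$, and
$$D_j\le u_j\le c_{oj}+4r_o\le(1+16\epsilon)\ell.$$
This contradicts the choice of $j$, so $d(w,o)>\epsilon\ell$.

Finally, take two groups of $E$ at level $\ell$. The payers of the earlier group are within $\ell$ of its facility. The payers of the later group were left unmarked by it, so they are farther than $(1+3\epsilon)\ell$ from that facility. The two chosen payers are thus more than $3\epsilon\ell$ apart, and the associated points of $S_0$ are more than $\epsilon\ell$ apart. □

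**Theorem 5.1** *If all facility costs are equal, there is a deterministic one-pass $(O(\epsilon^{-9}),\ 1+O(\epsilon))$ approximation using $\tilde O(n)$ words.*

**Proof:** A missed client has $v_j\le\ell_j+(u_j-c_{o(j)j})$. A client that is neither missed nor bad has $v_j\le(1+16\epsilon)\ell_j$. A bad client is within $(1+3\epsilon)\ell_j$ of the facility of its group. Applying (3) to the groups of $E$, we get
$$\sum_jv_j\le(1+16\epsilon)\sum_j\ell_j+\sum_{j\text{ missed}}(u_j-c_{o(j)j})+\frac{|E|f}\epsilon.$$

By Lemma 3.2, $f|S_0|=O(\epsilon^4)\sum_ju_j$. By Lemma 5.2, the last term above is therefore $O(\epsilon)\sum_ju_j+O(\epsilon^{-3})F_O$. The total facility cost is $O(\epsilon)\sum_ju_j$.

We now sum Lemma 3.3 over the facilities of $O$ and their clients. It shows that the facility cost plus $\sum_jv_j$ is at most $pF_O+qC_O$, where $p=O(\epsilon^{-8})$ and $q=1+O(\epsilon)$.

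This holds for every integral solution. Apply Theorem 2.1 with $\delta=1/\epsilon$ to the instance whose facility costs are multiplied by $p/q$. It shows that some integral solution satisfies
$$pF_O+qC_O\le\frac p\epsilon F_{SOL}+q(1+2\epsilon)C_{SOL},$$
which proves the theorem. □

Let $OPT_k$ be the least service cost attainable with $k\le n$ facilities.

**Corollary 5.1** *One pass over the candidate centers, with $\tilde O(n)$ words, finds $O(k/\epsilon^{10})$ centers whose service cost is at most $(1+O(\epsilon))\,OPT_k$.*

**Proof:** Let $p=O(\epsilon^{-9})$ be the facility factor of Theorem 5.1, and put $Z=\max(OPT_k,1)\le n2^L$. Run the algorithm in parallel for every price $f$ that is a power of two between $\epsilon/(pk)$ and $2\epsilon n2^L/(pk)$, scaling to integers as needed.

One of these prices lies between $\epsilon Z/(pk)$ and $2\epsilon Z/(pk)$. The open set $S$ of that run satisfies
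$$f|S|+\sum_jv_j\le2\epsilon Z+(1+O(\epsilon))\,OPT_k.$$
Thus $|S|=O(pk/\epsilon)$, and the service cost is as claimed. If $OPT_k=0$, this uses the fact that $\sum_jv_j$ is an integer less than 1. Among the runs that obey this bound on $|S|$, we output one with the least $\sum_jv_j$. □
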